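# On the Sufficiency of Static Factors for One-Sided Representations of the Generalised Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Generalised Dynamic Factor Model (GDFM) with finitely many static factors and non-degenerate idiosyncratic noise. We show that every common variable which can be computed from current and past observations can be computed from current and past static factors, provided that the predictability of these factors dies out at some polynomial rate. No sub-polynomial rate suffices, and we characterise the exceptions.

## 1 Introduction

A large panel of time series can be decomposed statically (Chamberlain and Rothschild, 1983) or dynamically (Forni and Lippi, 2001). The dynamic common component is the richer one. It may contain infinitely many weak factors, which static principal components do not detect (Gersing et al., 2026). The price is that it is defined through leads as well as lags of the data.

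Gersing (2024) studies when the leads can be avoided. He inverts blocks of the common component's transfer function causally and averages the results. He also mentions a simpler route, which is to regress each series on current and past static factors. That route needs an additional assumption, namely that the past of the static factors spans the past of the common shocks.

This raises a question: *is there anything that one-sided dynamic filters can recover and lags of the static factors cannot?* One would expect so. A dynamic filter can collect signal from infinitely many weak factors at once, and static aggregation discards all of them.

We show that the answer is no, under a condition that even stationary long memory models satisfy. The additional assumption is then equivalent to one-sidedness itself. Without our condition the answer is yes, and the possible gains are described exactly by a class of singular inner functions from the theory of Bergman spaces.

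Section 1.1 states the result and the idea behind it. Section 2 fixes the assumptions. Section 3 introduces causal aggregates and discusses examples. Section 4 identifies the possible gap between the two approaches (Theorem 1), shows that it vanishes under polynomial decay (Theorem 2), and proves that both statements are sharp (Theorem 3). Section 5 concludes.

### 1.1 The Main Result and Idea of the Proof

Write the two decompositions as
$$
y_{it}=\Lambda_iF_t+e_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=k_i(L)\varepsilon_t ,
$$
where $F_t$ contains the $r$ static factors and $\varepsilon_t$ the $q$ innovations of the dynamic common component. Let $\mathbb H_t(\cdot)$ denote the closed span of a process up to time $t$, and $\mathbb H(\cdot)$ its closed span over all times. Our main result is
$$
\mathbb H_t(y)\cap\mathbb H(\chi)=\mathbb H_t(F). \tag{1}
$$
The left side consists of all common variables that are known at time $t$. The right side consists of those obtained from lags of static principal components.

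We first identify the left side with the space $\mathbb A_t$ of limits of causal filters with vanishing weights. One step in time adds only the static factors to this space, so
$$
\mathbb A_t=\operatorname{sp}(F_t,\dots,F_{t-h+1})+\mathbb A_{t-h}\qquad\text{for all }h\ge1. \tag{2}
$$
The spaces $\mathbb A_{t-h}$ shrink to $\{0\}$, and it is tempting to let $h\to\infty$. But decreasing intersections do not commute with sums, and the conclusion can be false. What may get lost is an all-pass filter $S(L)$. We show that $\det S$ must be cyclic in a Bergman space. A transfer function with polynomially decaying tails has no non-constant inner factor of this kind, which gives (1).

The closest earlier work is Gersing (2026, Section 2). There $\mathbb H_t(F)=\mathbb H_t(\varepsilon)$ is obtained for ARMA factors, by assuming minimum phase or by a genericity argument in the tradition of Anderson and Deistler (2008). The blocking method goes back to Forni et al. (2015). These results give sufficient conditions for a particular method to work. Identity (1) compares all linear one-sided methods, and needs neither rational spectra, nor genericity, nor a bound on the number of weak factors.

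Our analytic tool is the theorem of Korenblum (1981) and Roberts (1985). The duality between cyclicity and smoothness that we use is taken from Dyakonov and Khavinson (2006) and Limani and Malman (2021). To our knowledge, its connection with factor models is new.

## 2 General Setup

### 2.1 Notation

All random variables are real, with zero mean and finite variance. We write $\|x\|^2=\mathbb E[x'x]$ for random vectors and use the Frobenius norm for matrices. The $j$-th largest eigenvalue is $\mu_j(\cdot)$. A superscript $n$ refers to the first $n$ series, and spectral densities $f$ are taken with respect to normalised Lebesgue measure. The lag operator $L$ is unitary on $\mathbb H(y)$.

Let $D$ be the open unit disc and $T$ the unit circle. We use standard facts on the Hardy spaces $H^2$ and $H^\infty$ (Garnett, 1981). Transfer functions have real Taylor coefficients. A square matrix function with entries in $H^\infty$ is *inner* if it is unitary almost everywhere on $T$.

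### 2.2 The Static and the Dynamic Factor Structure

**A1 (Static Factor Structure).** *We have $y_{it}=\Lambda_iF_t+e_{it}$, where $(F_t)$ and $(e_{it})$ are jointly weakly stationary, $\mathbb E[F_tF_t']=I_r$ with $r<\infty$, and*
$$
\mu_r(\Lambda^{n\prime}\Lambda^n)\to\infty,\qquad B:=\sup_n\mu_1\big(\mathbb E[e^n_te_t^{n\prime}]\big)<\infty .
$$

The second condition is equivalent to
$$
\sum_i(\mathbb E[g\,e_{it}])^2\le B\|g\|^2\quad\text{for every random variable }g. \tag{3}
$$
The usual normalisation $\mathbb E[F_te_{it}]=0$ will not be needed. By (3), imposing it changes the loadings only by a square summable sequence.

**A2 (GDFM with Purely Non-Deterministic Common Component).** *We have $y_{it}=\chi_{it}+\xi_{it}$ with $\chi_{it}=k_i(L)\varepsilon_t$, where $(\varepsilon_t)$ is $q$-dimensional orthonormal white noise, $\mathbb H_t(\chi)=\mathbb H_t(\varepsilon)$, and $\mu_q(f^n_\chi)\to\infty$ almost everywhere. The process $(\xi_{it})$ is orthogonal to $\mathbb H(\varepsilon)$, and $\operatorname{ess\,sup}\sup_n\mu_1(f^n_\xi)<\infty$.*

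**A3 (Non-Degenerate Noise).** *The function $\omega:=\inf_n\mu_n(f^n_\xi)$ has an integrable logarithm.*

A3 holds, for instance, if $f_\xi^n\ge cI_n$ for some $c>0$. Some condition of this kind is needed for (1), since otherwise a single series could equal a common shock without error.

**A4 (Polynomial Decay of Predictability).** *For some $\delta>0$,*
$$
R(h):=\|\operatorname{proj}(F_{t+h}\mid\mathbb H_t(y))\|^2=O(h^{-\delta}).
$$

Under A1 and A2, the factors have a causal representation in $(\varepsilon_t)$ by Lemma 3 below. Since $\mathbb H_t(y)\subset\mathbb H_t(\varepsilon)\oplus\mathbb H(\xi)$, the quantity $R(h)$ is at most the sum of their squared impulse responses from lag $h$ onwards. So $R(h)\to0$ automatically, and A4 only asks for a rate. It holds whenever these impulse responses are of ARMA or stationary ARFIMA type.

## 3 Causal Aggregates and Inner Functions

For a finitely supported array $c=(c_{ij}:i\ge1,\ j\ge0)$, write $c(L)y_t=\sum_{i,j}c_{ij}y_{i,t-j}$ and $\|c\|^2=\sum_{i,j}c_{ij}^2$. The following is the one-sided version of the aggregation space of Forni and Lippi (2001).

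**Definition 1 (Causal Aggregation Space).** *$\mathbb A_t$ is the set of mean square limits of sequences $c_k(L)y_t$ with $\|c_k\|\to0$. Its remote past is $\mathbb A^-:=\bigcap_t\mathbb A_t$.*

Clearly $L\mathbb A_t=\mathbb A_{t-1}\subset\mathbb A_t$. Under A1 we have $(\Lambda^{n\prime}\Lambda^n)^{-1}\Lambda^{n\prime}y^n_t\to F_t$ with weights tending to zero, so $F_t\in\mathbb A_t$. Put
$$
\mathcal D_t:=\Big\{g\in\mathbb H(y):\ \sum_i\sum_{s\le t}(\mathbb E[g\,y_{is}])^2<\infty\Big\}.
$$

**Lemma 1.** *$\mathbb A_t=\mathcal D_t^\perp$. In particular, $\mathbb A_t$ is a closed subspace and $\mathcal D_t$ is dense in $\mathbb A_t^\perp$.*

**Proof.** Let $\mathcal G=\{(c,c(L)y_t)\}\subset\ell^2\oplus\mathbb H(y)$. Then $x\in\mathbb A_t$ if and only if $(0,x)\in\overline{\mathcal G}=\mathcal G^{\perp\perp}$. A pair $(d,g)$ lies in $\mathcal G^\perp$ if and only if $d_{ij}=-\mathbb E[g\,y_{i,t-j}]$ for all $i,j$. Hence the second components of $\mathcal G^\perp$ form exactly $\mathcal D_t$. ∎

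**Lemma 2.** *Under A1, $\mathbb A_t=\mathbb A_{t-1}+\operatorname{sp}(F_t)$.*

**Proof.** Only "$\subset$" needs proof. By (3), $\mathcal D_{t-1}\cap F_t^\perp\subset\mathcal D_t$. A dense linear subspace of a Hilbert space has dense intersection with every closed subspace of finite codimension. So $\mathcal D_{t-1}\cap F_t^\perp$ is dense in $\mathbb A_{t-1}^\perp\cap F_t^\perp$. Now take orthogonal complements. ∎

This proves (2). It also shows that $p:=\dim(\mathbb A_0\ominus\mathbb A_{-1})\le r$. Let $v_0$ be an orthonormal basis of this space and $v_t:=L^{-t}v_0$. The Wold decomposition reads
$$
\mathbb A_t=\mathbb H_t(v)\oplus\mathbb A^-,\qquad
\tilde F_t:=F_t-\operatorname{proj}(F_t\mid\mathbb A^-)=\phi(L)v_t, \tag{4}
$$
where $\phi(z)=\sum_{j\ge0}\Phi_jz^j$ is an $r\times p$ matrix with entries in $H^2$.

To relate $\mathbb A_t$ to the GDFM we need a standard property of outer filters.

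**Fact 1.** *If $(L^jx)$ has a spectral density and $\beta\in H^\infty$ is outer, then $x\in\overline{\operatorname{sp}}(L^j\beta(L)x:j\ge0)$.*

To see this, let $\beta_k$ be the outer function with modulus $\min(1,k|\beta|)$ and $\beta_k(0)>0$. Then $\beta_k/\beta\in H^\infty$, and $\beta_k\to1$ boundedly in measure.

**Lemma 3.** *Under A2, $\mathbb A_t\subset\mathbb H_t(\varepsilon)$, and hence $\mathbb A^-=\{0\}$. Under A2 and A3, $\mathbb A_t=\mathbb H_t(y)\cap\mathbb H(\chi)$.*

**Proof.** The first claim follows from $\|c(L)\xi_t\|\le C\|c\|$. It gives "$\subset$" in the second claim.

Conversely, let $x=\lim c_k(L)y_t$ lie in $\mathbb H(\chi)$, with no restriction on $\|c_k\|$. Projecting on $\mathbb H(\xi)$ gives $c_k(L)\xi_t\to0$. Let $\beta$ be the bounded outer function with $|\beta|^2=\omega$. The squared coefficients of the filter $\beta c_k$ sum to at most $\|c_k(L)\xi_t\|^2$, which tends to zero, and $\beta(L)c_k(L)y_t\to\beta(L)x$. Approximating each $\beta c_k$ by its Fejér means shows that $\beta(L)x\in\mathbb A_t$. By Fact 1, $x\in\mathbb A_t$. ∎

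The next three examples have $q=1$ and orthonormal white noise $(\xi_{it})$.

* Let $\chi_{2m-1,t}=(1-3L)\varepsilon_t$ and $\chi_{2m,t}=\varepsilon_{t-m+1}$. There is one static factor, proportional to $(1-3L)\varepsilon_t$, and every lag of $\varepsilon_t$ is a weak factor. The variable $g=\sum_{j\ge0}3^{-j}\varepsilon_{-j}$ is orthogonal to the odd series up to time $0$. The even series contribute $\sum_j(j+1)9^{-j}<\infty$, so $g\in\mathcal D_0$. As $\mathbb E[g\varepsilon_0]=1$, Lemmas 1 and 3 give $\varepsilon_0\notin\mathbb H_0(y)$. The weak factors do not repair the zero at $z=1/3$.

* Let $\chi_{it}=\varepsilon_{t+i-1}$, so that A2 fails. Here $r=0$. Each shock occurs infinitely often in the past of the panel, so $\mathbb A_t=\mathbb A^-=\mathbb H(\varepsilon)$. This is why the remote past appears in (4).

* Let $\chi_{it}=(1-\alpha_iL)^{-1}\varepsilon_t$ with $\alpha_i=1-2^{-i}$. Averaging $(1-\alpha_iL)y_{it}$ shows that $\mathbb A_t=\mathbb H_t(\varepsilon)$. However, all static aggregates vanish. Indeed, as in Lemma 1, those at time $0$ are orthogonal to $b(L)\varepsilon_0$ whenever $\sum_ib(\alpha_i)^2<\infty$. Such $b$ are dense in $H^2$, because the Blaschke products with zeros $\alpha_n,\alpha_{n+1},\dots$ converge to $1$. So A1 cannot be dropped.

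Finally, we recall the function theory that we need. A closed set $K\subset T$ of measure zero is a *Beurling–Carleson set* if its complementary arcs $J$ satisfy $\sum_J|J|\log(1/|J|)<\infty$. For a finite positive measure $\nu$ on $T$, put
$$
S_\nu(z)=\exp\Big(-\int_T\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)\Big).
$$

**Definition 2 (Diffuse Inner Function).** *A scalar inner function is diffuse if it is a unimodular multiple of $S_\nu$, where $\nu$ is singular and vanishes on every Beurling–Carleson set. The case $\nu=0$ is included.*

For $\alpha>-1$, the Bergman space $A^2_\alpha$ consists of the analytic functions $f=\sum f_jz^j$ on $D$ with finite squared norm
$$
\int_D|f|^2(1-|z|)^\alpha\,dA\ \asymp\ \sum_j(1+j)^{-1-\alpha}|f_j|^2 .
$$
Polynomials are dense in it. A function is *cyclic* if its polynomial multiples are dense.

**Fact 2 (Korenblum, 1981; Roberts, 1985).** *For each $\alpha>-1$, an inner function is cyclic in $A^2_\alpha$ if and only if it is diffuse.*

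## 4 Sufficiency of the Static Factors

We first determine how far the past of the static factors can fall short of $\mathbb A_t$. No dynamic factor structure is assumed for this, so the number of common shocks may even be infinite.

**Theorem 1.** *Suppose A1 holds. Then $\phi(z)$ in (4) has rank $p$ for every $z\in D$, and $\mathbb H(\tilde F)=\mathbb H(v)$. The orthonormal innovations of $(\tilde F_t)$ are*
$$
\eta_t=S(L)v_t,
$$
*where $S$ is a $p\times p$ inner function whose determinant is diffuse.*

**Proof.** Assume $p\ge1$ and fix $a\in(0,1/2)$. We first construct a $p\times r$ polynomial matrix $P$ and a $p\times p$ matrix $M$ with entries in $H^2$ such that
$$
\|P(z)\phi(z)M(z)-I_p\|\le\frac{2a}{(1-|z|)^2},\qquad z\in D. \tag{5}
$$

Since $v_1\perp\mathbb A_0$, Lemma 1 gives a $p$-vector $g$ with coordinates in $\mathcal D_0$ and $\|g-v_1\|\le a$. Put $M_l=\mathbb E[v_{l+1}g']$. As $g\perp\mathbb A_0$, we have $M_l=0$ for $l<0$. By Bessel's inequality, $M(z)=\sum_{l\ge0}M_lz^l$ has entries in $H^2$, and every coefficient of $M-I_p$ has norm at most $a$. Thus
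$$
\|M(z)-I_p\|\le \frac a{1-|z|}. \tag{6}
$$
For $s\le0$ we have $g\perp F_s$, so $\mathbb E[g\,e_{is}]=\mathbb E[g\,y_{is}]$. For $s\geq1$ we use (3). Together these give a constant $C_g$ with
$$
\sum_i\sum_{s\le m+1}\|\mathbb E[g\,e_{is}]\|^2\le C_g^2(m+1),\qquad m\ge0. \tag{7}
$$

Since $v_0\in\mathbb A_0$, there are arrays $c_k$ with entries in $\mathbb R^p$ such that $\|c_k\|\to0$ and $c_k(L)y_0\to v_0$. By A1, $c_k(L)y_0=P_k(L)F_0+c_k(L)e_0$ for a polynomial matrix $P_k$. Therefore
$$
P_k(L)F_0-v_0=\big(c_k(L)y_0-v_0\big)-c_k(L)e_0 .
$$
Take covariances with $L^{m+1}g$ and use $\mathbb E[e_{i,-j}L^{m+1}g]=\mathbb E[e_{i,m+1-j}\,g]$. The Cauchy–Schwarz inequality and (7) yield
$$
\big\|\mathbb E\big[(P_k(L)F_0-v_0)(L^{m+1}g)'\big]\big\|\le\|c_k(L)y_0-v_0\|\,\|g\|+C_g\|c_k\|\sqrt{m+1}.
$$
Fix $k$ so large that the right side is at most $a(m+1)$ for all $m\ge0$, and put $P=P_k$.

Now $L^{m+1}g\perp\mathbb A^-$ and $\mathbb E[v_{-j}(L^{m+1}g)']=M_{m-j}$. By (4), the matrix on the left side is therefore the $m$-th Taylor coefficient of $(P\phi-I_p)M$. Summing the series gives $\|(P\phi-I_p)M\|\le a(1-|z|)^{-2}$. With (6), this proves (5).

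For fixed $z$ and small $a$, (5) shows that $\phi(z)$ has rank $p$. Some $p\times p$ minor of $\phi$ is thus a non-zero function in $H^{2/p}$, so $\phi$ has rank $p$ almost everywhere on $T$. The process $(\tilde F_t)$ is purely non-deterministic by (4). Its Wold representation (Rozanov, 1967) is $\tilde F_t=G(L)\eta_t$, with $\eta_t$ of dimension $p$ and $\mathbb H_t(\eta)=\mathbb H_t(\tilde F)\subset\mathbb H_t(v)$.

Hence $\eta_t=S(L)v_t$ for a square matrix $S$ with entries in $H^2$. Both processes are orthonormal white noise, so $SS^*=I_p$ on $T$. Thus $S$ is inner, $\phi=GS$, and $\mathbb H(\tilde F)=\mathbb H(\eta)=\mathbb H(v)$.

It remains to show that $\sigma:=\det S$ is diffuse. Put $b=\det(PG)\det M$, so that $\det(P\phi M)=\sigma b$. Functions in $H^2$ are $O((1-|z|)^{-1/2})$, so $b=O((1-|z|)^{-p})$ and $b\in A^2_{4p}$. From (5) and the inequality $|\det(I_p+X)-1|\le(1+\|X\|)^p-1$ we obtain
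$$
|\sigma(z)b(z)-1|\le p\,2^p\,a\,(1-|z|)^{-2p}.
$$
So $\sigma b-1$ has norm at most $C_p\,a$ in $A^2_{4p}$. Since $\sigma$ is bounded, $b$ can be replaced by a polynomial with an arbitrarily small additional error. As $a$ is arbitrary, $1$ is a limit of polynomial multiples of $\sigma$. Hence $\sigma$ is cyclic, and Fact 2 completes the proof. ∎

**Remark 1.** Under A1–A3, Theorem 1 and Lemma 3 give $\mathbb H_t(y)\cap\mathbb H(\chi)\subset\mathbb H(F)$. A shock that is orthogonal to the static factors at all leads and lags is never recovered from the past, however many weak factors it drives. If $\varepsilon_t\in\mathbb H_t(y)$, then $q\le r$ and the transfer function from $\varepsilon_t$ to $F_t$ has no zeros in $D$. None of this uses A4.

Next we show that A4 removes the remaining gap. The proof amounts to showing that a function with a small amount of Sobolev smoothness has no non-constant diffuse factor. For the Dirichlet space this is known; see Hartz and Richter (2025, Theorem 8.3). We give a direct argument for the matrix version needed here.

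**Theorem 2.** *Suppose A1 and A4 hold. Then $\mathbb A_t=\mathbb H_t(F)\oplus\mathbb A^-$.*

**Proof.** Since $\mathbb A_0\subset\mathbb H_0(y)$, (4) gives
$$
\|\operatorname{proj}(F_h\mid\mathbb A^-)\|^2+\sum_{j\ge h}\|\Phi_j\|^2\le R(h).
$$
The first term does not depend on $h$, so it is zero and $\tilde F=F$. Assume $p\geq1$ and fix $0<s<\min(\delta,1)$. Then the entries of $\phi$ lie in the space $W$ of functions $f\in L^2(T)$ for which
$$
\sum_{j\in\mathbb Z}|j|^s|\hat f(j)|^2\ \asymp\ \iint\frac{|f(\zeta)-f(\tau)|^2}{|\zeta-\tau|^{1+s}}\,|d\zeta|\,|d\tau|
$$
is finite. The left expression shows that $W$ is closed under harmonic conjugation $w\mapsto\tilde w$. The right one shows that $W$ is closed under Lipschitz maps and that $W\cap L^\infty$ is an algebra.

Furthermore, division by inner factors preserves $W\cap H^2$. Indeed, let $f=\vartheta b$ with $\vartheta$ inner and $b\in H^2$. The first $h$ coefficients of $f$ depend only on the first $h$ coefficients of $b$, so $\sum_{j<h}|f_j|^2\le\sum_{j<h}|b_j|^2$. The full sums are equal, so every tail sum of $b$ is at most that of $f$. This is the minimum delay property of Robinson (1962).

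Put $w=\log\max(1,\|\phi\|)\in W$ and $u=\exp(-w-\iota\tilde w)\in H^\infty$. On $T$,
$$
u\phi=e^{-\iota\tilde w}\,\frac{\phi}{\max(1,\|\phi\|)},
$$
so the entries of $u\phi$ lie in $W\cap H^\infty$. With $G$, $S$ and $\sigma$ as in the previous proof, $\|G\|=\|\phi\|$ on $T$, so $uG$ is bounded as well.

Choose a set $J$ of $p$ rows with $\det\phi_J(0)\ne0$. Factor $\det(uG_J)=\vartheta\beta$ into an inner function $\vartheta$ and an outer function $\beta$. Then
$$
\sigma\vartheta\beta=\det(u\phi_J)\in W\cap H^\infty .
$$
Dividing by inner factors gives $\beta\in W$ and $\sigma\beta\in W$. As $|\sigma|=1$ on $T$,
$$
\begin{aligned}
|(\sigma\bar\beta)(\zeta)-(\sigma\bar\beta)(\tau)|
&\le|\beta(\zeta)-\beta(\tau)|+|\beta(\tau)|\,|\sigma(\zeta)-\sigma(\tau)|\\
&\le2|\beta(\zeta)-\beta(\tau)|+|(\sigma\beta)(\zeta)-(\sigma\beta)(\tau)| .
\end{aligned}
$$
Hence $\sigma\bar\beta\in W$. By the Cauchy–Schwarz inequality for Fourier coefficients, the functional
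$$
\ell(f)=\int_Tf(\zeta)\,\zeta\,\overline{\sigma(\zeta)}\,\beta(\zeta)\,|d\zeta|,\qquad f\in H^2,
$$
is continuous in the norm of $A^2_{s-1}$. It vanishes on $z^j\sigma$ for all $j\ge0$, because $\beta\in H^\infty$.

By Theorem 1 and Fact 2, $\sigma$ is cyclic in $A^2_{s-1}$. So $\ell=0$, which means that $\bar\sigma\beta\in H^2$. Thus $\sigma$ divides the outer function $\beta$ and is constant. Then $S^{-1}=\sigma^{-1}\operatorname{adj}S$ has entries in $H^\infty$, so $\mathbb H_t(v)=\mathbb H_t(\eta)=\mathbb H_t(F)$. Now use (4). ∎

For the GDFM we obtain the result announced in Section 1.1.

**Corollary 1.** *Suppose A1–A4 hold. Then $\mathbb H_t(y)\cap\mathbb H(\chi)=\mathbb H_t(F)$. For each single $i$,*
$$
\chi_{it}\in\mathbb H_t(y)\iff\chi_{it}=\operatorname{proj}(y_{it}\mid\mathbb H_t(F)).
$$
*Moreover, the following are equivalent:*

1. *the model is one-sided, that is, $\varepsilon_t\in\mathbb H_t(y)$;*
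2. *the common innovations are fundamental for the static factors, that is, $\mathbb H_t(F)=\mathbb H_t(\varepsilon)$;*
3. *$f_F$ has rank $q$ almost everywhere and $\operatorname{proj}(F_{t+1}\mid\mathbb H_t(y))=\operatorname{proj}(F_{t+1}\mid\mathbb H_t(F))$.*

**Proof.** The identity follows from Lemma 3 and Theorem 2. Together with $\xi_{it}\perp\mathbb H(F)$, it gives the statement for single $i$ and the equivalence of 1 and 2. Statement 2 implies 3 because $\varepsilon_{t+1}\perp\mathbb H_t(y)$.

Under 3, the innovations $(\eta_t)$ of $(F_t)$ are $q$-dimensional, so $\mathbb H(\eta)=\mathbb H(\varepsilon)$. For $s>t$, the vector $\eta_s$ is orthogonal to both $y_{it}$ and $\xi_{it}$, and hence to $\chi_{it}$. So $\chi_{it}\in\mathbb H_t(\eta)=\mathbb H_t(F)$ for all $i$, which gives 2. ∎

The last step is the argument of Sims (1972). Statement 3 turns the existence of any one-sided representation into a rank condition and a Granger non-causality condition on the static factors. Forni and Gambetti (2014) use Granger causality in a related way to check the information set of a VAR.

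**Remark 2 (The blocking method).** Suppose that infinitely many disjoint blocks $k^{(j)}$ of the transfer function have causal left inverses $b_j$ which are uniformly bounded on $T$. This is what the proof in Gersing (2024, Theorem 2) uses. The averages $J^{-1}\sum_{j\le J}b_j(L)y_t^{(j)}$ then converge to $\varepsilon_t$ with squared weights of order $1/J$, so $\mathbb A_t=\mathbb H_t(\varepsilon)$. Under A1, A2 and A4, Theorem 2 gives $\mathbb H_t(F)=\mathbb H_t(\varepsilon)$. So whenever the blocking method works, the regression on lagged static factors works too, and A3 is not needed for this.

For tall blocks, the existence of such inverses is a stronger requirement than the strict minimum phase assumption stated in that paper. In our first example the blocks $(1-3z,\ z^{m-1})'$ have no zeros in the closed disc and have norm at least $2$ on $T$, yet $\varepsilon_t\notin\mathbb H_t(y)$.

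**Remark 3 (Finitely many weak factors).** Under A1 and A2, A4 can be replaced by $\sum_i\|w_{it}\|^2<\infty$, where $w_{it}=\chi_{it}-\Lambda_iF_t$. This holds in particular if there are finitely many weak factors.

Indeed, let $\tau\in L^1$ be the sum of the spectral densities of the $(w_{it})$, and let $\beta$ be outer with $|\beta|^2=(1+\tau)^{-1}$. Then $\|\beta(L)c(L)w_t\|\le\|c\|$, and also $\|c(L)\xi_t\|\le C\|c\|$. So $\beta(L)x\in\mathbb H_t(F)$ for every $x\in\mathbb A_t$, and Fact 1 gives $x\in\mathbb H_t(F)$.

We now show that every filter allowed by Theorem 1 occurs, and that the power of $h$ in A4 cannot be replaced by a sub-polynomial rate.

**Theorem 3.**

*(i) Let $S$ be a $p\times p$ inner transfer function with diffuse determinant. There is a panel satisfying A1–A3, with $q=r=p$, such that $\varepsilon_t\in\mathbb H_t(y)$ and $F_t=S(L)\varepsilon_t$.*

*(ii) Let $\psi(h)>0$ satisfy $\log\psi(h)/\log h\to0$, and let $0<\rho<1$. There is a panel satisfying A1–A3, with $q=r=1$ and $R(h)=O(\psi(h))$, such that*
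$$
\varepsilon_t\in\mathbb H_t(y)\qquad\text{but}\qquad\|\operatorname{proj}(\varepsilon_t\mid\mathbb H_t(F))\|^2=\rho .
$$

*In both cases the variances are bounded, $\mu_r(\Lambda^{n\prime}\Lambda^n)$ grows linearly in $n$, every $(\chi_{it})$ is a finite moving average, and $(\xi_{it})$ is orthonormal white noise.*

**Proof.** Let $S$ be as in (i), and let $\beta$ be a bounded scalar outer transfer function with unit $H^2$ norm. Put $\phi=\beta S$ and $F_t=\phi(L)\varepsilon_t$. Then $\mathbb E[F_tF_t']=I_p$, and $S(L)\varepsilon_t$ is the innovation of $(F_t)$. Choose Taylor polynomials $\phi_m$ of $\phi$ with $\sum_m\|\phi-\phi_m\|_{H^2}^2<\infty$. Define the panel in blocks of $p$ series by
$$
y_t^{(2m-1)}=\phi_m(L)\varepsilon_t+\xi_t^{(2m-1)},\qquad
y_t^{(2m)}=\varepsilon_{t-m+1}+\xi_t^{(2m)},\qquad m\ge1,
$$
with orthonormal white noise $(\xi_{it})$ orthogonal to $\mathbb H(\varepsilon)$.

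The even blocks give A2, and A3 is clear. For A1, take loadings $I_p$ in the odd blocks and $0$ in the even blocks. The residual is the sum of a sequence with summable variances, an orthonormal sequence (in the even blocks) and the noise. So its covariance matrices are bounded.

Let $g\in\mathcal D_0$ and $\gamma_j=\mathbb E[g\,\varepsilon_{-j}]\in\mathbb R^p$. The squared covariances of $g$ with the noise sum to at most $\|g\|^2$. The shock $\varepsilon_{-j}$ occurs $j+1$ times in the even blocks up to time $0$. Hence
$$
\sum_{j\ge0}(j+1)\|\gamma_j\|^2<\infty ,
$$
so the linear map $f\mapsto\sum_jf_j\gamma_j$ is continuous on $A^2_0$. With $\sigma=\det S$,
$$
\sigma(L)\varepsilon_{-j}=\operatorname{adj}S(L)\,S(L)\varepsilon_{-j}\in\mathbb H_0(F)\subset\mathcal D_0^\perp,\qquad j\geq0 .
$$
So the map vanishes on every $z^j\sigma$. By Fact 2 it is zero, and in particular $\gamma_0=0$. Lemma 1 gives $\varepsilon_0\in\mathbb A_0\subset\mathbb H_0(y)$.

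Part (i) is the case $\beta=1$. For (ii), take $S=S_\nu$ and $\beta$ from Lemma 4 in the Appendix, with $\nu(T)=\frac12\log(1/\rho)$. Then $R(h)\le\sum_{j\ge h}\Phi_j^2=O(\psi(h))$. The projection of $\varepsilon_t$ on $\mathbb H_t(F)$ is $S_\nu(0)S_\nu(L)\varepsilon_t$, which has variance $S_\nu(0)^2=\rho$. ∎

In (i) the static factors are white noise. For non-constant $S$ they are nevertheless predictable from the panel, since $\varepsilon_s\in\mathbb H_t(y)$ for all $s\le t$. So A4 cannot be replaced by any condition on the spectrum of $(F_t)$ alone.

The panel in (i) also differs from our first example in essentially one respect, which is the inner factor of the transfer function of $F_t$. The same weak factors that cannot repair a single zero in the disc repair a diffuse inner factor completely.

## 5 Conclusion

Weak factors can make the dynamic common component much larger than the static one. In a panel with finitely many static factors and non-degenerate noise, they do not enlarge the set of common variables that can be recovered exactly in real time, as long as the predictability of the static factors decays polynomially. In that case the GDFM is one-sided if and only if its innovations are fundamental for the static factors. Without polynomial decay, the possible gains from dynamic filtering are exactly the all-pass filters with diffuse determinant.

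These are population statements about exact recovery. They do not rank estimators in finite samples, and when exact recovery fails, the weak factors may still reduce the mean squared error.

## Appendix A: A Diffuse Factor with Almost Polynomial Decay

We place a singular measure on a thin Cantor set and damp its inner function by an outer function that is small near this set, following the idea of Carleson (1952). We use the fact that the dyadic arcs meeting a Beurling–Carleson set have finite total length (Ivrii and Nicolau, 2022, Lemma 3.1). The counting argument for diffuseness is classical; compare Theorem 3.5 there.

**Lemma 4.** *Let $\psi$ be as in Theorem 3. There are a diffuse inner function $S_\nu$, with any prescribed mass $\nu(T)>0$, and a bounded outer function $\beta$ of unit $H^2$ norm, both with real coefficients, such that $\phi=\beta S_\nu=\sum\Phi_jz^j$ satisfies $\sum_{j\ge h}\Phi_j^2=O(\psi(h))$.*

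**Proof.** Identify $T$ with $\mathbb R/\mathbb Z$. Put $\lambda_0=0$ and $\lambda_n=\max_{1\le h\le8^{n+1}}\log^+(1/\psi(h))$ for $n\ge1$. This sequence is non-decreasing and $\lambda_n=o(n)$.

*The scales.* Choose $2\le k_1<k_2<\cdots$ such that $\lambda_n\le2^{-l}n$ for all $n\ge2^{k_l}$. Put $n_k=k$ for $0\le k<k_1$, and $n_k=k+2^{k_l}$ for $k_l\le k<k_{l+1}$. Let $\kappa(n)=\max\{k:n_k\le n\}$. Since $n_{k_l}-n_{k_l-1}\ge2^{k_l-1}$,
$$
\sum_{n\ge0}2^{-\kappa(n)}=\sum_{k\ge1}2^{1-k}(n_k-n_{k-1})=\infty . \tag{A.1}
$$
On the other hand,
$$
\sum_{k\ge k_1}2^{-k}\lambda_{n_k}\le\sum_l2^{-l}\sum_{k\ge k_l}2^{-k}(k+2^{k_l})\le4 . \tag{A.2}
$$

*The inner factor.* Let $\nu_0$ be the law of $\sum_{n\ge1}X_n2^{-n}$, where $X_n=0$ for $n\in\{n_1,n_2,\dots\}$ and the other digits are independent and uniform on $\{0,1\}$. This measure has no atoms. Its support is covered by $2^{n-\kappa(n)}$ closed dyadic arcs of length $2^{-n}$, and every dyadic arc of this length has mass at most $2^{\kappa(n)-n}$.

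If $\nu_0(K)>0$ for a closed set $K$, then the dyadic arcs of length $2^{-n}$ meeting $K$ have total length at least $\nu_0(K)2^{-\kappa(n)}$. By (A.1), $K$ is not a Beurling–Carleson set.

Let $\nu$ be the sum of $\nu_0$ and its reflection, scaled to the prescribed mass. Let $E$ be its support and $E_n$ the closed $2^{-n}$-neighbourhood of $E$. Then $|E_n|\le6\cdot2^{-\kappa(n)}\to0$. So $\nu$ is singular, and $S_\nu$ is diffuse with real coefficients.

*The outer factor.* Put
$$
b_n(x)=\min\{1,(2-2^n\operatorname{dist}(x,E))^+\},\qquad w=\sum_{n\ge1}(\lambda_n-\lambda_{n-1})b_n .
$$
The function $b_n$ equals $1$ on $E_n$, vanishes outside $E_{n-1}$, and has Lipschitz constant at most $2^n$. Hence $w\ge\lambda_n$ on $E_n$. Grouping the indices $n_{k-1}<n\le n_k$ and using (A.2) gives $\int w\le6\sum_{k\ge1}2^{1-k}\lambda_{n_k}<\infty$.

Let $\beta=\exp(-w-\iota\tilde w)$. It is bounded and outer, and it has real coefficients because $w$ is even. Normalising $\beta$ only changes constants, so we omit this.

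*The tail bound.* Fix $n\ge1$. Constants $C$ below do not depend on $n$. Let $w_n$ be the sum of the first $n+2$ terms of $w$, and write $\phi=UV$ with
$$
U=\exp(-w_n-\iota\tilde w_n),\qquad V=S_{\nu+(w-w_n)\,dx}.
$$
Both factors are bounded by $1$. Let $0\le t\le8^{-n}$.

The Lipschitz constant of $w_n$ is at most $2^{n+2}\lambda_{n+2}\le C4^n$. Harmonic conjugation is a contraction on $L^2$, and $e^{-z}$ is $1$-Lipschitz on the right half-plane. Therefore $\|U(\cdot+t)-U\|_{L^2}\le C4^nt\le C2^{-n}$.

The measure defining $V$ is carried by $E_{n+2}$ and has mass at most $C$. Differentiating the integral gives $|V'|\le C4^n$ outside $E_{n+1}$. If $x$ or $x+t$ lies outside $E_n$, the arc between them avoids $E_{n+1}$, so $|V(x+t)-V(x)|\le C2^{-n}$. If both lie in $E_n$, then $|\phi|\le e^{-\lambda_n}$ at both points, for almost every such $x$. Altogether,
$$
\sum_j\Phi_j^2\,|e^{2\pi\iota jt}-1|^2=\|\phi(\cdot+t)-\phi\|_{L^2}^2\le C\big(e^{-2\lambda_n}+4^{-n}\big).
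$$
For $j\ge8^n$, the average of $|e^{2\pi\iota jt}-1|^2$ over $t\in[0,8^{-n}]$ is at least $1$. So for $8^n\le h<8^{n+1}$,
$$
\sum_{j\ge h}\Phi_j^2\le C\big(e^{-2\lambda_n}+4^{-n}\big)\le C\big(\psi(h)+h^{-2/3}\big)=O(\psi(h)). \qquad∎
$$
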